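# Exact bias and coverage of kriging with informative sampling locations

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study kriging when the sampling locations follow a log Gaussian Cox process whose log intensity is jointly Gaussian with the surface of interest, and the responses have Gaussian measurement error. For any continuous covariance functions and any sampling effort, the bias of kriging is the expectation of an explicit weighted sum of leave-one-out covariances. We also find the exact mean squared error of the predictor corrected by this sum. Under fixed-domain asymptotics, the corrected predictor of a regional average is normal with the usual kriging variance, provided the working covariance is nondegenerate and no smoother than the true one.

For Matérn models of this kind in $d$ dimensions, uncorrected intervals for a regional average are asymptotically valid under informative sampling if and only if $4\nu_\xi>2\kappa+d$. Here $\nu_\xi$ and $\kappa$ are the smoothness parameters of the log intensity and the working covariance. Below this threshold their coverage tends to zero, as happens for exponential covariances in the plane. For Matérn models with $d\le4$, a combination of three kriging predictors gives asymptotically valid intervals using only a lower bound on the smoothness.

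*Some key words*: Cox process; Fixed-domain asymptotics; Ignorability; Leave-one-out residual; Matérn covariance; Preferential sampling.

## 1. INTRODUCTION

Monitoring networks are often densest where the monitored quantity is high, while the regional averages reported from them are computed as though the locations carried no information. Diggle et al. (2010) and Pati et al. (2011) addressed this by modeling the locations and responses jointly. Joint models are expensive to fit, so it matters when they are needed. In the simulations of Pati et al. (2011), ignoring the sampling mechanism caused a bias but little loss of pointwise coverage, and the authors suggested that adjustment matters mainly in small samples.

The effect on kriging has been studied largely by simulation (Gelfand et al., 2012; Dinsdale & Salibian-Barrera, 2019; Hsiao & Waller, 2025). It is known that the mean of a single response is shifted by the covariance between the surface and the log intensity (Schlather et al., 2004; Ho & Stoyan, 2008). The closest theoretical work is Lu et al. (2025), who showed that on an expanding domain this shift affects only the intercept of a least squares fit. Kriging is harder to analyze, because every weight depends on the whole point pattern and hence on the surface being predicted. For the same reason, the fixed-domain theory of Stein (1999) does not apply.

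We give an exact solution for the bias and use it to decide when the locations can be ignored in predicting a regional average. Theorem 1 gives finite-sample identities for arbitrary continuous covariances. Theorem 2 shows that removing the bias restores the usual kriging interval, for a nondegenerate working covariance that is no smoother than the truth. Theorem 3 gives the sharp threshold for Matérn models. Below the threshold, more data eventually drive the coverage of the uncorrected interval to zero. Theorem 4 repairs the interval in Matérn models with $d\le4$, without estimating the intensity and without knowing the degree of informative sampling or any covariance parameter beyond a lower bound on smoothness.

There is a parallel with semiparametric inference for fixed regression functions. Castillo (2012) showed that Gaussian process priors can bias posteriors of low-dimensional parameters. Ray & van der Vaart (2020) gave sufficient smoothness conditions for a mean with missing data, which resemble the sufficient half of Theorem 3. Our results concern the joint Gaussian model, where we also obtain necessity, the constant in the bias and an exact correction. Proofs are in the Appendix.

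## 2. INFORMATIVE SAMPLING MODEL

Let $\mathcal D=[0,1]^d$, and let $(\mu,\xi)$ be jointly Gaussian fields with continuous paths on $\mathcal D$, with $E\{\mu(s)\}=0$. Put $p=\exp(\xi)$ and
$$c(s,t)=\operatorname{cov}\{\mu(s),\mu(t)\},\qquad r(s,t)=\operatorname{cov}\{\mu(s),\xi(t)\}.$$
Given the fields, the locations $S=\{s_1,\ldots,s_N\}$ form a Poisson process with intensity $np$, where $n$ measures sampling effort. The responses are
$$y_i=\mu(s_i)+\sigma\epsilon_i\qquad(i=1,\ldots,N),\tag{1}$$
where $\sigma>0$ and the $\epsilon_i$ are independent standard normal variables, independent of everything else. Probabilities refer to the joint law of fields, locations and errors.

Diggle et al. (2010) take $\xi=\beta\mu$, up to a constant. Pati et al. (2011) take
$$\mu=\eta+a\xi,\qquad \xi(s)=x(s)^{\mathrm T}\beta_\xi+\xi_r(s),\qquad \eta(s)=x(s)^{\mathrm T}\beta_\eta+\eta_r(s),\tag{2}$$
with independent Gaussian components, which we take to be centered. The parameter $a$ is the degree of informative sampling. They treat the number of locations as fixed, whereas we leave it random.

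The target is $L=\int\mu\,dw$ for a finite signed measure $w$. When $w$ has a density, we also denote the density by $w$ and call $L$ a regional average. Let $k$ be a continuous working covariance function with reproducing kernel Hilbert space $H$. For a measure $m$, write
$$(km)(s)=\int k(s,t)\,m(dt),\qquad \|m\|_k=\|km\|_H .$$
Write $f(S)$ for the vector with entries $f(s_i)$. Let $K$ and $R$ be the matrices with entries $k(s_i,s_j)$ and $r(s_i,s_j)$, and put $\Sigma=K+\sigma^2I$ and $Q=\Sigma^{-1}$. The kriging weights, predictor and variance are
$$\lambda=Q\,(kw)(S),\qquad \hat L=\lambda^{\mathrm T}y,\qquad V=\|m\|_k^2+\sigma^2|\lambda|^2,\qquad m=\sum_i\lambda_i\delta_{s_i}-w .$$
The kriging interval is $\hat L\pm z_0V^{1/2}$, with nominal coverage $2\Phi(z_0)-1$. Define
$$\gamma_i=\frac{(QR)_{ii}}{Q_{ii}},\qquad B=\sum_i\lambda_i\gamma_i,\qquad \tilde L=\hat L-B=\sum_i\lambda_i(y_i-\gamma_i).\tag{3}$$
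Since $(Qy)_i/Q_{ii}$ is the leave-one-out residual at $s_i$ (Dubrule, 1983), $\gamma_i$ is the covariance of that residual with $\xi(s_i)$, calculated as if the locations were fixed. Given $k$, $r$ and $\sigma$, it depends only on the locations.

## 3. THEORETICAL PROPERTIES

### 3·1. *Exact bias and mean squared error*

Let $\lambda^{(j)}$ be the kriging weights after deleting $s_j$. Let $\gamma_{ij}$ be the covariance, again for fixed locations, between $\xi(s_j)$ and the residual at $s_i$ after deleting both $s_i$ and $s_j$.

**THEOREM 1.** *Under model (1), for every $n>0$, every continuous working covariance $k$ and every finite signed measure $w$,*
$$E(\hat L-L)=E(B),\tag{4}$$
$$E(\tilde L-L)^2=E\big(\|m\|_c^2+\sigma^2|\lambda|^2\big)+E\sum_{i\ne j}\lambda_i^{(j)}\lambda_j^{(i)}\gamma_{ij}\gamma_{ji}.\tag{5}$$

Thus $\tilde L$ is exactly unbiased. If $k=c$, the first term in (5) is the expected kriging variance.

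Let $v_i=1/Q_{ii}-\sigma^2$ be the kriging variance of $\mu(s_i)$ from the other locations. When $\xi=\beta\mu$ and $k=c$, we have $\gamma_i=\beta v_i$, so the bias is $\beta$ times the expected kriged average of the leave-one-out variances. A variance is small compared with a pointwise standard error, but it does not cancel when averaged over a region. This is why regional averages are vulnerable.

### 3·2. *Coverage in general Gaussian models*

We allow a family of working covariances $k_\theta$, with $\theta$ in a compact Euclidean set $\Theta$, so that their parameters can be estimated.

**ASSUMPTION 1.** *For each $\theta$, the reproducing kernel Hilbert space of $k_\theta$ is dense in $L^2(\mathcal D)$, and $Ck_\theta-c$ is nonnegative definite for some $C<\infty$.*

**ASSUMPTION 2.** *Each $\theta_0\in\Theta$ has a complex neighborhood on which $k_\theta(s,t)$ extends holomorphically in $\theta$, remains symmetric and continuous in $(s,t)$, and satisfies, for all complex measures $m_1,m_2$,*
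$$\Big|\iint(k_\theta-k_{\theta_0})\,dm_1\,d\bar m_2\Big|\le\tfrac12\|m_1\|_{k_{\theta_0}}\|m_2\|_{k_{\theta_0}}.$$

Assumption 1 says that the working covariance is nondegenerate and no smoother than the truth. Assumption 2 holds trivially for a single covariance. Put
$$W=\int_{\mathcal D}\frac{w(s)^2}{p(s)}\,ds,\qquad G_n=\frac{\sigma}{n}\sum_i\frac{w(s_i)}{p(s_i)}\,\epsilon_i .$$

**THEOREM 2.** *Under model (1) and Assumptions 1–2, let $w$ be a nonzero element of $L^2(\mathcal D)$. As $n\to\infty$,*
$$nE\sup_{\theta\in\Theta}\big(\hat L_\theta-L-B_\theta-G_n\big)^2\to0,\tag{6}$$
*and $\sup_\theta|nV_\theta-\sigma^2W|\to0$ in probability. Hence $(\tilde L-L)/V^{1/2}$ is asymptotically standard normal for any data-dependent choice of $\theta\in\Theta$. For fixed $\theta$, the uncorrected interval has asymptotically nominal coverage if and only if $n^{1/2}B\to0$ in probability.*

No stationarity is needed, and no smoothness beyond continuity. When the surface has a nondegenerate component unrelated to the locations, the correction also reproduces the optimal predictor under the joint model.

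**COROLLARY 1.** *Suppose in addition that $\mu=\eta+a\xi$, with $\eta$ independent of $\xi$ and the reproducing kernel Hilbert space of $\eta$ dense in $L^2(\mathcal D)$. Then, for each $\theta$, $nE\{\tilde L-E(L\mid S,y)\}^2\to0$.*

### 3·3. *The threshold for ignorability*

We associate a spectral density $f$ with the covariance $(2\pi)^{-d}\int \exp\{\mathrm i\omega^{\mathrm T}(s-t)\}f(\omega)\,d\omega$. A Matérn covariance with smoothness $\nu$ has
$$f(\omega)=A(\phi^2+|\omega|^2)^{-\nu-d/2}.\tag{7}$$
In terms of the variance $\tau^2$ and range $\rho$ used by Pati et al. (2011), $\phi=2\nu^{1/2}/\rho$ and $A=\tau^2(4\pi)^{d/2}\phi^{2\nu}\Gamma(\nu+d/2)/\Gamma(\nu)$.

**ASSUMPTION 3.**

*(i) Model (2) holds with infinitely differentiable covariates. The fields $\xi_r$ and $\eta_r$ are Matérn with smoothness $\nu_\xi$ and $\nu_\eta$. We allow $\eta_r=0$, in which case $\nu_\eta=\infty$.*

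*(ii) The working covariance is Matérn with fixed smoothness $\kappa\le\min(\nu_\xi,\nu_\eta)$. A second Matérn covariance of fixed smoothness at least $\kappa$, and a nonnegative definite term $x(s)^{\mathrm T}\Omega x(t)$, may be added. The parameter $\theta$ consists of the variances, the ranges and the scale of $\Omega$, and lies in a compact set of positive vectors.*

*(iii) The function $w$ is a bounded probability density on $\mathcal D$. Extended by zero, it satisfies $\int|w(s+t)-w(s)|^2ds\le C|t|^{b}$ for some $b>0$.*

Part (ii) includes $k=c$. Part (iii) includes the uniform density on $\mathcal D$ or on any subregion with Lipschitz boundary. Assumption 3 implies Assumptions 1–2. Indeed, the true spectral density is bounded by a multiple of the working one, and the ratio of the working spectral densities at $\theta$ and $\theta_0$ tends to one, uniformly in $\omega$, as complex $\theta$ tends to $\theta_0$.

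Let $A_\xi$ be the constant in (7) for $\xi_r$. Put $M=\kappa+d/2$, and define $A_\theta$ by $f_\theta(\omega)\sim A_\theta|\omega|^{-2M}$ as $|\omega|\to\infty$, where $f_\theta$ is the spectral density of the stationary part of $k_\theta$. Finally, let
$$\zeta=\frac{2\nu_\xi}{2\kappa+d},\qquad \Lambda(\zeta)=\frac{\pi}{(4\pi)^{d/2}\,\Gamma(d/2)\,M\sin(\pi\zeta)} .$$

**THEOREM 3.** *Under model (1) and Assumption 3, let the kriging interval use any data-dependent $\hat\theta\in\Theta$.*

*(i) If $a=0$ or $\zeta>1/2$, then $\sup_\theta n^{1/2}|B_\theta|\to0$ in probability, and the coverage tends to its nominal value.*

*(ii) If $\zeta\le1/2$, then, in probability and uniformly in $\theta$,*
$$n^{\zeta}B_\theta\to aA_\xi\,\Lambda(\zeta)\Big(\frac{\sigma^2}{A_\theta}\Big)^{\zeta}\int_{\mathcal D}w(s)\,p(s)^{-\zeta}\,ds.\tag{8}$$

*(iii) If $a\ne0$ and $\zeta<1/2$, the coverage tends to zero. With probability tending to one, the whole interval lies above $L$ if $a>0$ and below $L$ if $a<0$.*

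*(iv) If $a\ne0$, $\zeta=1/2$ and $\hat\theta$ converges in probability to a constant $\theta$, the coverage tends to $E\{\Phi(z_0-\Delta)-\Phi(-z_0-\Delta)\}<2\Phi(z_0)-1$, where*
$$\Delta=aA_\xi\Lambda(1/2)(A_\theta W)^{-1/2}\int_{\mathcal D} w(s)\,p(s)^{-1/2}\,ds .$$

Hence, with $a\ne0$ and the correct covariance, the locations can be ignored for regional averages exactly when
$$4\nu_\xi>2\min(\nu_\xi,\nu_\eta)+d .$$
For a common smoothness $\nu$ this is $\nu>d/2$. In the plane, the exponential covariance gives an error of order $n^{-1/3}$ and an interval of width of order $n^{-1/2}$, however small the nonzero value of $a$. The Whittle covariance, $\nu=1$, is critical. The simulations of Pati et al. (2011) used $\nu=2$, which is above the threshold. Choosing a rougher working covariance restores validity if $\nu_\xi>d/4$, but cannot do so if $\nu_\xi\le d/4$.

### 3·4. *Correction with unknown parameters*

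The correction (3) requires the cross-covariance $r$. This requirement can be removed in Matérn models, because (8) describes how the bias changes when the working covariance is rescaled. The construction is an extrapolation in the spirit of the generalized jackknife (Schucany et al., 1971), with an unknown exponent.

If the lower bound $\kappa$ exceeds $d/2$, Theorem 3 shows that no correction is needed, so suppose $\kappa\le d/2$. Fix any $k$ allowed by Assumption 3, and use any fixed positive number in place of $\sigma^2$ in the weights. For $j=0,1,2$, let $\hat L_j$ be the kriging predictor with working covariance $2^{-j}k$. Let $B_j(\nu)$ be the corresponding quantity (3), computed as if $r$ had spectral density $(1+|\omega|^2)^{-\nu-d/2}$. Define $\check L$ as the value of $\ell$ at a minimizer of
$$\sum_{j=0}^2\{\hat L_j-\ell-AB_j(\nu)\}^2\qquad(\ell,A\in\mathbb R;\ \kappa\le\nu\le M/2).\tag{9}$$

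**THEOREM 4.** *Under model (1) and Assumption 3, suppose $d\le4$ and $\kappa\le d/2$. A minimizer of (9) exists with probability tending to one, and*
$$\check L=L+G_n+o_p(n^{-1/2}).$$
*If $\hat\sigma$ is consistent and $\lambda$ is the weight vector of $\hat L_0$, the interval $\check L\pm z_0\hat\sigma|\lambda|$ has asymptotically nominal coverage. If $\eta_r\neq0$, then also $\check L-E(L\mid S,y)=o_p(n^{-1/2})$, where the conditional expectation uses the true parameters.*

Theorem 4 covers arbitrarily rough fields. In the related problem of a mean with missing data, root-$n$ estimation uniformly over Hölder classes is impossible when the two smoothness indices sum to less than $d/2$ (Robins et al., 2009). There is no conflict, because the Matérn model ties dependence below the spacing of the data to dependence at scales that can be observed.

## 4. COMPUTATIONAL DETAILS

Once $Q$ is available, all the $\gamma_i$ can be computed in $O(N^2)$ operations. The estimator $\check L$ needs three matrix inversions and a search over $\nu$, since $\ell$ and $A$ enter (9) linearly. It does not involve $n$ or an estimate of $p$.

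As $\mu$ is continuous, $\sigma^2$ is consistently estimated by half the mean squared difference of the responses over a growing number of disjoint pairs of locations whose separations tend to zero. The weights depend on $k$ and $\sigma^2$ only through $k/\sigma^2$. Using a consistent $\hat\sigma^2$ therefore amounts to rescaling $k_\theta$ and multiplying $V$ by a factor tending to one, which leaves the conclusions of Theorem 3 unchanged.

## 5. DISCUSSION

Within the Matérn models studied here, whether informative sampling can be ignored for a regional average is decided asymptotically by smoothness, and not by the size of a nonzero $a$. When it cannot be ignored, valid intervals can still be computed from kriging quantities alone.

Several restrictions remain. We have assumed positive measurement error, a random number of locations, and a working smoothness that is fixed and no larger than the truth. Coverage is averaged over the Gaussian fields, as is usual in geostatistics. Corollary 1 concerns regional averages, and a joint model may still improve pointwise prediction. Finally, we have not examined the finite-sample behavior of $\check L$. The extrapolation in (9) may amplify remainder terms, particularly when $\kappa$ is small.

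## APPENDIX

Write $\alpha=\sigma^2/n$, $P_nf=n^{-1}\sum_if(s_i)$, $Pf=\int_{\mathcal D}fp$ and $\|f\|_n^2=P_n|f|^2$. Let $E_\xi$ denote expectation given $\xi$, and let $S\setminus i$ be the configuration without $s_i$. The letter $C$ denotes a constant not depending on $n$ or $\theta$. We use the Mecke formula
$$E_\xi\sum_i\varphi(s_i,S\setminus i)=nE_\xi\int\varphi(s,S)p(s)\,ds$$
and its version for pairs of distinct points (Last & Penrose, 2017, Ch. 4). By Fernique's theorem, $N$, $\|\mu\|_\infty$, $\|p\|_\infty$ and $\|1/p\|_\infty$ have moments of all orders.

### *Proof of Theorem 1*

The following lemma combines Gaussian integration by parts with the isometry for the Kabanov–Skorokhod integral (Last, 2016). Its point is that one term from each cancels exactly.

**LEMMA 1.** *Let $m_S$ be a signed measure depending measurably on $S$, with total variation bounded by a polynomial in $N$. Put $X=\int\mu\,dm_S$, $h_S(t)=\int r(s,t)\,m_S(ds)$ and*
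$$B=\sum_i\{h_S(s_i)-h_{S\setminus i}(s_i)\},\qquad D_{ij}=h_{S\setminus j}(s_j)-h_{S\setminus i\setminus j}(s_j).$$
*Then $E(X-B)=0$ and $E(X-B)^2=E\|m_S\|_c^2+E\sum_{i\ne j}D_{ij}D_{ji}$.*

*Proof.* Given the fields, the density of $S$ relative to a unit-rate Poisson process is
$$\mathcal L(\xi,S)=n^N\exp\Big\{1+\sum_i\xi(s_i)-n\int e^{\xi}\Big\}.$$
Fix a configuration $S$. Tilting the Gaussian law by $e^{tX}$ shifts the mean of $\xi$ by $th_S$, so, with expectations over the fields only,
$$E\{e^{tX}\mathcal L(\xi,S)\}=\exp(t^2\|m_S\|_c^2/2)\,E\{\mathcal L(\xi+th_S,S)\}.$$
For $|t|\le1$, the first two derivatives of the integrand on the right are bounded by a multiple of $\exp\{(N+2)\|\xi\|_\infty\}$. We may therefore differentiate at $t=0$. With $U=\sum_ih_S(s_i)-nPh_S$, Bayes' theorem gives
$$E(X\mid S)=E(U\mid S),\qquad E(X^2\mid S)=\|m_S\|_c^2+E(U^2-nPh_S^2\mid S).$$
Since $B$ is a function of $S$, we obtain $E(X-B)=E(U-B)$ and
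$$E(X-B)^2=E\|m_S\|_c^2+E(U-B)^2-nE(Ph_S^2).\tag{A1}$$

Now $U-B=\sum_ih_{S\setminus i}(s_i)-nPh_S$, which has mean zero by the Mecke formula. Expanding its square and applying that formula to each term gives
$$E(U-B)^2=nE(Ph_S^2)+n^2E\iint\{h_{S\cup s}(t)-h_S(t)\}\{h_{S\cup t}(s)-h_S(s)\}p(s)p(t)\,ds\,dt.$$
The first term cancels in (A1). By the Mecke formula for pairs, the second equals $E\sum_{i\ne j}D_{ij}D_{ji}$. □

For any vector $f$, let $u=Qf$. The vector
$$u^{(i)}=u-u_iQ_{\cdot i}/Q_{ii}\tag{A2}$$
has $i$th entry zero and solves the system $\Sigma u=f$ with the $i$th location deleted. Take $m_S=m$ in Lemma 1, which is allowed because $|\lambda|\le CN^{1/2}$. By (A2),
$$h_S(t)-h_{S\setminus i}(t)=\lambda_i\{Q\,r(S,t)\}_i/Q_{ii}.\tag{A3}$$
Setting $t=s_i$ shows that $B$ in Lemma 1 agrees with (3). Applying (A3) to $S\setminus j$ with $t=s_j$ gives $D_{ij}=\lambda_i^{(j)}\gamma_{ij}$. Finally, $\hat L-L=X+\sigma\lambda^{\mathrm T}\epsilon$. Given the fields and locations, the last term has mean zero and variance $\sigma^2|\lambda|^2$. This proves (4) and (5).

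### *Proof of Theorem 2*

We first consider one working covariance. For $f\in H$, define
$$V(f)=\min_{\ell}\Big\{\Big\|\sum_i\ell_ik(\cdot,s_i)-f\Big\|_H^2+\sigma^2|\ell|^2\Big\}.$$
The minimizer is $Qf(S)$, and $V=V(kw)$. Put $v(s)=V\{k(\cdot,s)\}$, $g=-km/\alpha$ and $g_0=w/p$. Then $g(s_i)=n\lambda_i$.

Convergence of such weights to an inverse density is familiar from minimax linear estimation (Hirshberg & Wager, 2021). We need a bound in expectation, which we obtain by a leave-one-out argument similar to that of Mourtada & Rosasco (2022).

**LEMMA 2.** *Let $H$ be dense in $L^2(\mathcal D)$ and let $w\in L^2(\mathcal D)$.*

*(a) For compact $\mathcal F\subset H$, $\sup_{f\in\mathcal F}V(f)\to0$ in probability, given $\xi$.*

*(b) The quantity $J_n=E_\xi(\alpha\|g\|_H^2+\|g-g_0\|_n^2)$ satisfies*
$$J_n\le\inf_{f\in H}\{P(g_0-f)^2+\alpha\|f\|_H^2\}+C\{W\,E_\xi P(g_0^2v^2)\}^{1/2}.\tag{A4}$$
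*Consequently $E(J_n)\to0$, $nE\|m\|_k^2\to0$, and $n|\lambda|^2\to W$ in mean.*

*Proof.* (a) Put equal weights on the $N_s$ locations within distance $n^{-1/(2d)}$ of $s$. This gives
$$v(s)\le\sup_{|t-s|\le n^{-1/(2d)}}\|k(\cdot,t)-k(\cdot,s)\|_H^2+\sigma^2/N_s,\tag{A5}$$
which tends to zero in probability. The map $f\mapsto V(f)^{1/2}$ is a seminorm bounded by $\|f\|_H$, and the functions $k(\cdot,s)$ span a dense subspace of $H$. The claim follows.

(b) For $f\in H$ we have $\alpha\langle g,f\rangle_H+P_n(gf)=\int wf$. Hence $g$ maximizes $2\int wf-\|f\|_n^2-\alpha\|f\|_H^2$, and the maximum is
$$\int wg=\|g\|_n^2+\alpha\|g\|_H^2=V/\alpha .$$
Put $\bar V=E_\xi(V)/\alpha$. Inserting a fixed $f$ and taking expectations gives
$$\bar V\ge W-P(g_0-f)^2-\alpha\|f\|_H^2 .\tag{A6}$$

By (A2), the version of $g$ computed from $S\setminus i$ takes at $s_i$ the value
$$\tilde g_i=g(s_i)/(\sigma^2Q_{ii})=g(s_i)(1+v_i/\sigma^2).$$
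The Mecke formula therefore gives $\bar V=E_\xi P(g_0g)=E_\xi P_n(g_0\tilde g)$. The $v_i$ are bounded by $\max_sk(s,s)$ and $E_\xi\|g\|_n^2\le\bar V$. So $\bar V\le C(W\bar V)^{1/2}$, that is, $\bar V\le CW$. Moreover,
$$J_n=\bar V-2E_\xi P_n(g_0g)+W=W-\bar V+\frac{2}{n\sigma^2}E_\xi\sum_ig_0(s_i)g(s_i)v_i .$$
The Cauchy–Schwarz inequality and the Mecke formula bound the last term by $C\{\bar V E_\xi P(g_0^2v^2)\}^{1/2}$. With (A6), this proves (A4).

The right side of (A4) tends to zero by density and part (a). It is at most $CW$, which is integrable, so $E(J_n)\to0$. The remaining claims follow from $n\|m\|_k^2=\sigma^2\alpha\|g\|_H^2$, $n|\lambda|^2=\|g\|_n^2$, and the convergence in mean of $\|g_0\|_n^2$ to $W$. □

Now fix $\theta_0\in\Theta$. Choose a closed complex polydisc centered at $\theta_0$ inside the neighborhood of Assumption 2. Quantities without a subscript $\theta$ refer to $k=k_{\theta_0}$, and $H$ is complexified.

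**LEMMA 3.** *For all $\theta$ in the polydisc and all configurations,*
$$\|Q_\theta\|\le\sigma^{-2},\qquad|(Q_\theta)_{ii}|^{-1}\le C,\qquad\sigma|\lambda_\theta-\lambda|\le\|m\|_k,\qquad\|m_\theta\|_k\le2\|m\|_k .$$
*Also $|Q_\theta f(S)|\le C\|f\|_H$. For compact $\mathcal F\subset H$, $\sup_\theta\sup_{f\in\mathcal F}|Q_\theta f(S)|\to0$ in probability.*

*Proof.* By Assumption 2 there is an operator $O_\theta$ on $H$ with $O_\theta km'=k_\theta m'$ for all measures $m'$, and with $\|O_\theta-I\|\le1/2$. It is bounded and weakly holomorphic in $\theta$, hence holomorphic. For every vector $u$,
$$\operatorname{Re}(u^*\Sigma_\theta u)\ge\sigma^2|u|^2+\tfrac12u^*Ku,\tag{A7}$$
which gives the first bound.

Let $u$ be the $i$th column of $Q_\theta$. Then $|(Q_\theta)_{ii}|=|u^*\Sigma_\theta u|\ge u^*\Sigma u/2$, while $1=(\Sigma_\theta u)_i\le\tfrac32(\Sigma_{ii}\,u^*\Sigma u)^{1/2}$. This gives the second bound.

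For $f\in H$, put $\ell=Qf(S)$, $f_*=\sum_i\ell_ik(\cdot,s_i)-f$ and $u=Q_\theta(O_\theta f)(S)-\ell$. Since $f_*(S)=-\sigma^2\ell$, we have $\Sigma_\theta u=\{(I-O_\theta)f_*\}(S)$. By (A7),
$$2\sigma^2|u|^2+u^*Ku\le\|f_*\|_H(u^*Ku)^{1/2},$$
so the left side is at most $\|f_*\|_H^2$. Taking $f=kw$ gives the third and fourth bounds. Replacing $f$ by $O_\theta^{-1}f$ gives $\sigma|Q_\theta f(S)|\le2V(O_\theta^{-1}f)^{1/2}$. The last two claims follow from Lemma 2(a), since the set of all $O_\theta^{-1}f$ with $f\in\mathcal F$ is compact. □

Assumption 1 and the Cauchy–Schwarz inequality for covariances show that $r(\cdot,t)\in H$, with
$$\|r(\cdot,t)-r(\cdot,t')\|_H^2\le C\operatorname{var}\{\xi(t)-\xi(t')\}.$$
These functions therefore form a compact subset of $H$. By Lemma 3, the variable
$$\varepsilon_n=\sup_\theta\sup_t|Q_\theta\,r(S,t)|^2$$
is bounded and tends to zero in probability.

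Fix $\theta$ in the polydisc, suppress it in the notation, and put $F=QR$. Identities (A2) and (A3) remain valid for complex symmetric matrices. They give
$$D_{ij}=\frac{\lambda_i^{(j)}F_{ij}^{(j)}}{Q_{ii}^{(j)}},\qquad\lambda_j^{(i)}=\lambda_j-\frac{Q_{ij}\lambda_i}{Q_{ii}},\qquad F_{ij}^{(j)}=F_{ij}-\frac{Q_{ij}F_{jj}}{Q_{jj}},$$
where $Q^{(j)}$ is the inverse for $S\setminus j$. In the product $D_{ij}D_{ji}$, pair $\lambda_j^{(i)}$ with $F_{ij}^{(j)}$ and $\lambda_i^{(j)}$ with $F_{ji}^{(i)}$. Then
$$\sum_{i\ne j}|D_{ij}D_{ji}|\le C\sum_{i\ne j}|\lambda_j^{(i)}|^2|F_{ij}^{(j)}|^2\le C\sum_{i,j}\big(|\lambda_j|^2+|Q_{ij}|^2|\lambda_i|^2\big)\big(|F_{ij}|^2+|Q_{ij}|^2|F_{jj}|^2\big)\le C\varepsilon_n|\lambda|^2 .$$
The last step uses $\sum_i|F_{ij}|^2\le\varepsilon_n$ and the bound $\sigma^{-4}$ on each squared row and column norm of $Q$.

Restore the subscript, and write
$$\hat L_\theta-L-B_\theta-G_n=(X_\theta-B_\theta)+\sigma\sum_i\{\lambda_{\theta i}-g_0(s_i)/n\}\epsilon_i .$$
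Apply Lemma 1 to the real and imaginary parts of $m_\theta$. By Lemma 3, Assumption 1 and the preceding bound,
$$nE|\hat L_\theta-L-B_\theta-G_n|^2\le C\{nE\|m\|_k^2+E(\varepsilon_n\,n|\lambda|^2)+E(J_n)\}.$$
The right side does not depend on $\theta$. It tends to zero by Lemma 2, because $n|\lambda|^2$ is uniformly integrable.

The error is holomorphic in $\theta$. By the mean value inequality, its squared supremum over the polydisc of half the radius is at most a constant times the integral of its squared modulus over the full polydisc. Fubini's theorem and a finite cover of $\Theta$ now give (6). Lemmas 2 and 3 also give the uniform limit of $nV_\theta$.

On the event $\|g_0\|_n>0$, whose probability tends to one, write $G_n=\alpha^{1/2}\|g_0\|_nZ_n$. Then $Z_n$ is standard normal given the fields and locations, and, uniformly in $\theta$,
$$(\hat L_\theta-L)/V_\theta^{1/2}=Z_n+B_\theta/V_\theta^{1/2}+o_p(1).\tag{A8}$$
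This proves asymptotic normality of the corrected predictor. For fixed $\theta$, the ratio $\Delta_n=B/V^{1/2}$ is a function of the locations. The coverage is thus $E\{\Phi(z_0-\Delta_n)-\Phi(-z_0-\Delta_n)\}+o(1)$. The function inside the expectation is strictly decreasing in $|\Delta_n|$, which proves the last assertion.

### *Proof of Corollary 1*

Given $(\xi,S,y)$, the variance of $L$ is the kriging variance $V_\eta$ computed from the covariance of $\eta$. Lemma 2, applied to that covariance, gives $nE(V_\eta)\to\sigma^2E(W)$. By (6) and $nE(G_n^2)=\sigma^2E(W)$, the sequence $nE(\tilde L-L)^2$ has the same limit. Hence
$$nE\{\tilde L-E(L\mid S,y)\}^2=nE(\tilde L-L)^2-nE\{\operatorname{var}(L\mid S,y)\}\le nE(\tilde L-L)^2-nE(V_\eta)\to0 .$$

### *Proof of Theorem 3*

Under Assumption 3, $H$ is the Sobolev space $H^M(\mathcal D)$, with norms equivalent uniformly in $\theta$ (Wendland, 2005, Ch. 10). For $u\in H^M(\mathbb R^d)$ with Fourier transform $\hat u$, the restriction of $u$ to $\mathcal D$ satisfies
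$$\|u\|_H^2\le(2\pi)^{-d}\int|\hat u|^2/f_\theta .\tag{A9}$$

Put $e_\omega(s)=\exp(\mathrm i\omega^{\mathrm T}s)$, $z_\omega=\sigma^2Qe_\omega(S)$ and $\Psi(\omega)=P_n(\tilde g\,\bar e_\omega z_\omega)$. Let $B[f]$ denote (3) computed from a cross-covariance with spectral density $f$. Since $\lambda_i/Q_{ii}=\alpha\tilde g_i$,
$$B[f]=(2\pi)^{-d}\int f(\omega)\Psi(\omega)\,d\omega .\tag{A10}$$
The limit of $\Psi$ found below is the one suggested by the equivalent kernel of a smoothing spline (Silverman, 1984). We prove it variationally, which avoids any analysis of the boundary.

**LEMMA 4.** *Under Assumption 3, the following limits hold in probability, uniformly in $\theta$.*

*(a) If $\int(1+|\omega|)^M|f(\omega)|\,d\omega<\infty$, then $n^{1/2}B[f]\to0$.*

*(b) Fix $\phi>0$ and let $f^\nu(\omega)=(\phi^2+|\omega|^2)^{-\nu-d/2}$. There is $\delta>0$ such that, uniformly for complex $\nu$ in compact subsets of the strip $0<\operatorname{Re}\nu<M/2+\delta$,*
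$$\alpha^{-\nu/M}B[f^\nu]\to\Lambda(\nu/M)\,A_\theta^{-\nu/M}\int_{\mathcal D} w\,p^{-\nu/M}.$$

*Proof.* (a) We have $n^{1/2}|\Psi(\omega)|\le\sigma^2\|\tilde g\|_n|Qe_\omega(S)|$. By Lemmas 2 and 3, $\sup_\theta\|\tilde g\|_n=O_p(1)$. By Lemma 3, $\sup_\theta|Qe_\omega(S)|$ tends to zero in probability for each $\omega$, and it is bounded by $C\|e_\omega\|_H\le C(1+|\omega|)^M$. Dominated convergence in (A10) gives the claim.

(b) Condition on $\xi$, which is almost surely Hölder continuous with a nonrandom exponent. Constants may now depend on the realization. Put $T=\alpha^{-1/(2M)}$.

*Step 1: approximation of the weights.* Extended by zero, $g_0$ satisfies the translation bound of Assumption 3(iii) with some nonrandom positive exponent. Let $\psi_n$ be obtained by restricting its Fourier transform to $|\omega|\le T^{1/2}$. Then $P(g_0-\psi_n)^2$ is bounded by a negative power of $n$, up to a constant. By (A9),
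$$\alpha^{1/2}\|\psi_ne_\omega\|_H\le C\{(T^{1/2}+|\omega|)/T\}^M.\tag{A11}$$
Since $k$ is Hölder continuous, (A5) bounds $\sup_sE_\xi v(s)^2$ by a negative power of $n$. Taking $f=\psi_n$ in (A4) then does the same for $J_n$.

For real $\theta$ near $\theta_0$, Lemma 3 gives $\|g_\theta-g\|_n^2\le\alpha\|g\|_H^2$, and Assumption 2 gives $v_{\theta i}\le3v_i/2$. Also
$$\|\tilde g_\theta-g_0\|_n\le C\|g_\theta-g_0\|_n+C\Big\{n^{-1}\sum_ig_0(s_i)^2v_i^2\Big\}^{1/2}.$$
The Mecke formula, Markov's inequality and a finite cover of $\Theta$ yield a nonrandom $\delta\in(0,M/4]$ such that
$$T^{2\delta}\Big(\|g_0-\psi_n\|_n+\sup_\theta\|\tilde g_\theta-\psi_n\|_n\Big)\to0\tag{A12}$$
in probability.

Partition $\mathcal D$ into congruent cubes $U$ of side $l\asymp n^{-b_1}$, where $1/(2M)<b_1<1/d$. Then $Tl\to0$, and the Poisson Chernoff bound gives
$$\max_U|P_n1_U/P1_U-1|\to0\tag{A13}$$
in probability. By passing to a further subsequence of any given subsequence, we may assume that (A12) and (A13) hold almost surely. By separability, we may also assume that $P_n(g_0\varphi)\to\int w\varphi$ for all continuous $\varphi$. The rest of the argument is deterministic.

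*Step 2: very low and very high frequencies.* Define the quadratic form
$$\mathcal E(f)=\alpha f(S)^*Qf(S)=\min_{u\in H}\big(\|f-u\|_n^2+\alpha\|u\|_H^2\big).$$
At the locations, the minimizer satisfies $f-u=\sigma^2Qf(S)$. Put $t_\omega=\min\{1,(1+|\omega|)/T\}^M$. Trying $u=0$ and $u=f$, and using (A11), we find
$$\|z_\omega\|_n\le\mathcal E(e_\omega)^{1/2}\le Ct_\omega,\qquad\mathcal E(\psi_ne_\omega)^{1/2}\le C(T^{-M/2}+t_\omega).$$
The Cauchy–Schwarz inequality for $\mathcal E$ bounds $|P_n(\psi_n\bar e_\omega z_\omega)|$ by $\{\mathcal E(\psi_ne_\omega)\mathcal E(e_\omega)\}^{1/2}$. With (A12), this gives
$$|\Psi(\omega)|\le Ct_\omega(T^{-2\delta}+t_\omega).\tag{A14}$$

Write $\nu'=\operatorname{Re}\nu$ and let $0<\varepsilon<1$. By (A14), the frequencies $|\omega|<\varepsilon T$ and $|\omega|>T/\varepsilon$ together contribute to $T^{2\nu}B[f^\nu]$ at most
$$C\big\{T^{-2\delta+\max(2\nu'-M,0)}\log T+(\varepsilon+1/T)^{2M-2\nu'}+\varepsilon^{2\nu'}\big\}.\tag{A15}$$
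This tends to zero, uniformly on compact subsets of the strip, when $n\to\infty$ and then $\varepsilon\to0$.

*Step 3: replacing sums by integrals.* Let $u\in H$. Extend it to $\mathbb R^d$ by an operator bounded on both $L^2$ and $H^M$ (Stein, 1970, Ch. VI), and dilate space by $T$. On cubes of fixed size, $H^M$ embeds in the Hölder class of any order $b_2\in(0,\min(\kappa,1))$. Summing over such cubes and undoing the dilation gives
$$\sum_U|U|(\operatorname{osc}_Uu)^2\le C(Tl)^{2b_2}\big(\|u\|_{L^2(\mathcal D)}^2+\alpha\|u\|_H^2\big),$$
where $\operatorname{osc}_U$ is the oscillation on $U$. Together with (A13) and $Tl\to0$, this implies $\|u\|_{L^2(\mathcal D)}^2\le C(\|u\|_n^2+\alpha\|u\|_H^2)$ for large $n$. Comparing $P_n$ and $P$ on each cube then gives
$$(P_n-P)(\varphi_nu_n)\to0\tag{A16}$$
whenever $\|u_n\|_n^2+\alpha\|u_n\|_H^2$ is bounded, the $\varphi_n$ are uniformly bounded, and $\max_U\operatorname{osc}_U\varphi_n\to0$.

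*Step 4: frequencies of order $T$.* Fix $\omega\ne0$ and any sequence $\theta_n\to\theta$, and use the working covariance $k_{\theta_n}$. Write $e=e_{T\omega}$, $z=z_{T\omega}$ and $q=|\omega|^{2M}/A_\theta$. For each $\omega'$, we have $\alpha/f_{\theta_n}(T\omega+\omega')\to q$. This ratio and its reciprocal are bounded by $C(1+|\omega'|)^{2M}$.

Let $\chi$ be real and smooth, with compact support in the interior of $\mathcal D$. By (A9), Plancherel's theorem and dominated convergence,
$$\limsup\alpha\|\chi e\|_H^2\le q\int\chi^2,\qquad\alpha^{-1}\|\chi e\,ds\|_k^2\to q^{-1}\int\chi^2.\tag{A17}$$
A covariate term in $k$ does not affect the second limit, since $\int\chi e\,x$ decays faster than any power of $T$.

Trying $u=\chi e$ in $\mathcal E(e)$ gives $\limsup\mathcal E(e)\le\int\{p(1-\chi)^2+q\chi^2\}$. Minimizing over $\chi$ yields
$$\limsup\mathcal E(e)\le\int\chi_*,\qquad\chi_*=pq/(p+q).\tag{A18}$$

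For a lower bound, let $u$ be the minimizer in $\mathcal E(e)$, so that $u=e-z$ at the locations. The Cauchy–Schwarz inequality gives
$$\alpha\|u\|_H^2\ge2\operatorname{Re}\int\chi\bar eu-\alpha^{-1}\|\chi e\,ds\|_k^2 .$$
By (A16), $\int\chi\bar eu=\int\chi-P_n(\chi\bar ez/p)+o(1)$. Substituting in $\mathcal E(e)=\|z\|_n^2+\alpha\|u\|_H^2$ and using (A17),
$$\mathcal E(e)\ge\|z-\chi e/p\|_n^2+\int(2\chi-\chi^2/p-\chi^2/q)+o(1).$$
With (A18), this gives
$$\limsup\|z-\chi e/p\|_n^2\le\int(1/p+1/q)(\chi-\chi_*)^2 .$$
Letting $\chi\to\chi_*$ in $L^2$, we conclude that $\|\bar ez-q/(p+q)\|_n\to0$. By (A12),
$$\Psi(T\omega)\to\int_{\mathcal D}\frac{wq}{p+q}.$$

*Step 5: conclusion.* Substitute $T\omega$ for $\omega$ in (A10), and note that $T^{2\nu}=\alpha^{-\nu/M}$. On the annulus $\varepsilon\le|\omega|\le1/\varepsilon$, use Step 4 and the bound (A14). Outside it, use (A15). We obtain, locally uniformly in $\nu$,
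$$\alpha^{-\nu/M}B[f^\nu]\to(2\pi)^{-d}\int_{\mathcal D}w(s)\int_{\mathbb R^d}\frac{|\omega|^{2M-2\nu-d}}{A_\theta p(s)+|\omega|^{2M}}\,d\omega\,ds .$$
Polar coordinates and the identity
$$\int_0^\infty\frac{t^{2M-2\nu-1}}{1+t^{2M}}\,dt=\frac{\pi}{2M\sin(\pi\nu/M)}$$
give the stated limit. The sequence $\theta_n$ was arbitrary and $A_\theta$ is continuous, so the convergence is uniform in $\theta$. □

Under (2), $r$ is $a$ times the covariance of $\xi_r$ plus a linear combination of products $x_j(s)x_{j'}(t)$. Each such product contributes at most $C|\lambda|\,|Qx_j(S)|$ to $B$. By Lemmas 2 and 3, this is $o_p(n^{-1/2})$ uniformly in $\theta$.

If $a=0$, then $B=0$. If $\zeta>1/2$, then $2\nu_\xi>M$, and Lemma 4(a) applies to the spectral density of $\xi_r$. If $\zeta\le1/2$, then Lemma 4(b) with $\nu=\nu_\xi$ gives (8). For $a\ne0$, the limit in (8) has the sign of $a$ and, given $\xi$, is bounded away from zero uniformly in $\theta$. All the statements about coverage now follow from (A8) and $nV_\theta\to\sigma^2W$.

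### *Proof of Theorem 4*

Using an incorrect nugget in the weights is equivalent to multiplying the working covariance by a constant. The preceding results therefore apply to each of the three predictors. Put $\ell_0=L+G_n$. We claim that, for some $A_0\in\mathbb R$ and $\nu_0\in[\kappa,M/2]$,
$$\hat L_j=\ell_0+A_0B_j(\nu_0)+o_p(n^{-1/2})\qquad(j=0,1,2).\tag{A19}$$

If $\nu_\xi>M/2$, take $A_0=0$ and apply Theorems 2 and 3(i). Otherwise take $A_0=aA_\xi$ and $\nu_0=\nu_\xi$. The spectral density of $\xi_r$ differs from $A_\xi(1+|\omega|^2)^{-\nu_\xi-d/2}$ by $O\{(1+|\omega|)^{-2\nu_\xi-2-d}\}$. Since $\nu_\xi\ge\kappa$ and $d\le4$, we have $2\nu_\xi+2>M$. Lemma 4(a) shows that the difference is negligible, as are the covariate terms, so (A19) follows from Theorem 2.

Condition on $\xi$. Put $u_n(\nu)=\{B_0(\nu),B_1(\nu),B_2(\nu)\}^{\mathrm T}/B_0(\nu)$ and $\varrho=2^{\nu/M}$. The limit in Lemma 4(b) is nonzero on a complex neighborhood of $[\kappa,M/2]$. Hence $u_n(\nu)\to(1,\varrho,\varrho^2)^{\mathrm T}$ in probability, uniformly on a smaller neighborhood. The functions $B_j(\nu)$ are holomorphic, so Cauchy's estimates give uniform convergence of the derivatives on $[\kappa,M/2]$.

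Consider the matrix with columns
$$(1,1,1)^{\mathrm T},\qquad u_n(\nu),\qquad\{u_n(\nu')-u_n(\nu)\}/(\nu'-\nu),$$
where the last column is the derivative when $\nu'=\nu$. It converges uniformly in $\nu,\nu'\in[\kappa,M/2]$ to a bounded matrix with determinant
$$(\varrho-1)(\varrho'-1)\frac{\varrho'-\varrho}{\nu'-\nu},\qquad\varrho'=2^{\nu'/M}.$$
This determinant is bounded away from zero. With probability tending to one, the matrix therefore has a uniformly bounded inverse. In particular, the minimum of (9) over $(\ell,A)$ is then continuous in $\nu$, so a minimizer $(\check L,\check A,\check\nu)$ exists.

By (A19), the minimum of (9) is $o_p(n^{-1})$. Hence
$$\check L-\ell_0+\check AB_j(\check\nu)-A_0B_j(\nu_0)=o_p(n^{-1/2})\qquad(j=0,1,2).$$
The vector on the left is a linear combination of the three columns above, with $\nu=\nu_0$ and $\nu'=\check\nu$, in which the first column has coefficient $\check L-\ell_0$. The bound on the inverse gives $\check L-\ell_0=o_p(n^{-1/2})$.

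The coverage statement follows from $n|\lambda|^2\to W$ and the conditional normality of $G_n$. The last statement follows from (6) and Corollary 1.
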